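# Spurious extremal dependence of estimated functional scores: a sharp threshold for independent scores with tail index 2 < α < 6

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Kokoszka showed that the extremal dependence measure (EDM) of a fixed pair of functional principal component scores can be estimated consistently from sample scores. We determine how far this extends to all pairs among the first $J=J(n)$ scores, in a model in which every EDM is zero. The standardized scores are independent and symmetric, with one density, or two alternating densities, having power tails of index $\alpha\in(2,6)$. The eigenvalues decay regularly with exponent $a\ge2$, and the estimators use $k$ upper order statistics, $n^{1/3}\le k=o(n)$. The quadrant EDM estimators are then uniformly consistent if and only if $J=o(n^\theta)$, where $\theta=\max\{1/4,(\alpha-1)/(\alpha+4)\}$. If $J/n^\theta\to\infty$, some pair of sample scores appears perfectly dependent. At the threshold, the largest estimate has an explicit limit law. The signed EDM has the same threshold if the two tail constants differ. The principal components themselves are uniformly consistent only in the smaller range $J=o(n^{(\alpha-2)/(\alpha+2)})$.

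*AMS subject classifications:* 62G32, 62H25, 60B20.

*Keywords:* Extremal dependence, Functional scores, Poisson approximation, Regular variation.

## 1. Introduction

We begin with a summary of the findings; exact assumptions are given in Sections 2 and 3. Kim and Kokoszka [8] estimate the extremal dependence measure (EDM) of two scores of a random function and prove consistency when the two indexes are fixed. An analyst, however, may inspect all pairs among the first $J$ scores, and choose $J$ larger when the sample size $n$ is larger. We ask how large $J$ can be. We consider independent symmetric scores with tail index $\alpha\in(2,6)$ and eigenvalues decaying with exponent $a\ge2$. For the quadrant estimators of [8], the answer is $J=o(n^{\theta})$, where

$$
\theta=\theta(\alpha)=\begin{cases}1/4,&2<\alpha\le 8/3,\\[1ex] \dfrac{\alpha-1}{\alpha+4},&8/3<\alpha<6.\end{cases}\tag{1}
$$

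This condition is necessary and sufficient (Theorem 1). When $J$ is proportional to $n^\theta$, we find the limit distribution of the largest estimate (Theorem 2). We also find the exact ranges in which the functional principal components (FPCs) are consistent, with and without relabeling (Theorem 3).

Let $X_1,\dots,X_n$ be i.i.d. mean zero functions in a separable space $L^2$, with FPCs $v_j$, eigenvalues $\lambda_j$ and scores $\xi_{ij}=\langle X_i,v_j\rangle$. The operator $\widehat C=n^{-1}\sum_i\langle X_i,\cdot\rangle X_i$ has eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\hat v_j$. The sample scores are $\hat\xi_{ij}=\langle X_i,\hat v_j\rangle$.

Informally, (1) arises as follows. In the basis $v_j$, the diagonal entries of $\widehat C$ are averages of squares, which have tail index $\alpha/2$. The other entries are averages of products, which have tail index $\alpha$. Diagonal entries therefore overtake one another while the other entries are still negligible. This only relabels the scores, so it creates no dependence. Occasionally, however, two diagonal entries land within relative distance $n^{-1/2}$ of each other. The two sample FPCs are then rotated by an angle that is not small, and a rotated pair of independent heavy-tailed variables is extremally dependent. For $\alpha<8/3$, these near ties come from typical fluctuations of the diagonal. For $\alpha>8/3$, each comes from a single outlying curve. No transition occurs at $\alpha=4$, where the theory for fixed indexes has one.

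The EDM is due to Resnick [14] and Larsson and Resnick [10]. Sample FPCs and scores of regularly varying functions are studied for fixed indexes by Kokoszka et al. [9] and Kim and Kokoszka [7,8]. Virta et al. [18] treat tail indexes of estimated latent components. Growing numbers of eigenfunctions are considered by Bunea and Xiao [2] and, under moments of order $p>4$, by Jirak and Wahl [6]. Their bounds apply when the estimation errors are small relative to the population spacings. Theorems 1 and 2 reach a range in which even the order of the components is lost, and they allow infinite fourth moments.

Several ideas in the proofs come from elsewhere. Our weighted perturbation argument is modeled on [6], but we expand around the random diagonal of $\widehat C$. Dominance of the diagonal under heavy tails is exploited by Heiny and Mikosch [5]. Taylor et al. [17] study eigenvector errors caused by small spacings, and reduction to finite blocks is used in [20]. The picture of rare resonant pairs is familiar from localization theory and the model of Rosenzweig and Porter [15], and Lemma 5 is an analog of the estimates of Wegner [19] and Minami [11]. To our knowledge, the threshold (1) and the limit law are new.

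Section 2 introduces the model and the estimators, and Section 3 states the results. Section 4 collects lemmas used in the proofs, which are given in Section 5.

## 2. Regular variation and the EDM

Let $|\cdot|$ be the Euclidean norm. The EDM of a regularly varying vector in $\mathbb R^2$ with angular probability measure $\Gamma$ is $\int a_1a_2\,\Gamma(d\mathbf a)$. Contributions of different quadrants may cancel, so Kim and Kokoszka [8] also estimate the integral over each quadrant.

For $j<j'$, set $\widehat R_i=|(\hat\xi_{ij},\hat\xi_{ij'})|$, and let $\mathcal K$ index the $k$ largest $\widehat R_i$, with any ties broken arbitrarily. Define

$$
\widehat{\mathrm D}_{jj'}=\frac1k\sum_{i\in\mathcal K}\frac{\hat\xi_{ij}\hat\xi_{ij'}}{\widehat R_i^2},\qquad
\widehat{\mathrm A}_{jj'}=\frac1k\sum_{i\in\mathcal K}\frac{|\hat\xi_{ij}\hat\xi_{ij'}|}{\widehat R_i^2}.
$$

The first is the estimator in Theorem 1 of [8]. The second is the sum of the absolute values of the four quadrant estimators in Corollary 2 of [8]. We have $|\widehat{\mathrm D}_{jj'}|\le\widehat{\mathrm A}_{jj'}\le1/2$. The value $1/2$ means perfect dependence: the two scores have equal magnitudes on all $k$ selected curves.

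**Assumption 1.** $X_i=\sum_{j\ge1}\sqrt{\lambda_j}Z_{ij}v_j$, with orthonormal $v_j$, where

(i) $\lambda_1>\lambda_2>\cdots>0$ and $j\log(\lambda_j/\lambda_{j+1})\to a\in[2,\infty)$;

(ii) the $Z_{ij}$ are independent and symmetric, with unit variance and a density $f_j$ that depends only on the parity of $j$;

(iii) $f_j(z)\sim\frac12\alpha c_j|z|^{-\alpha-1}$ as $|z|\to\infty$, where $c_j>0$ and $2<\alpha<6$.

An example is given by the eigenvalues of Brownian motion and standardized Student variables. We allow $f_1\ne f_2$ because the rotations described above cancel in the signed EDM when $c_1=c_2$.

**Proposition 1.** *Under Assumption 1, $X_1$ is regularly varying in $L^2$ with index $-\alpha$, and its angular measure has masses proportional to $c_j\lambda_j^{\alpha/2}$ at the points $\pm v_j$. The EDM of every pair of scores, and each of its quadrant components, is zero.*

**Proof.** Finite partial sums are regularly varying with the stated masses, because their coordinates are independent. Weak $L^{\alpha/2}$ is normable for $\alpha>2$, so

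$$\Pr\Big(\sum_{j>m}\lambda_jZ_{1j}^2>x^2\Big)\le C\Big(\sum_{j>m}\lambda_j\Big)^{\alpha/2}x^{-\alpha}.$$

The remainder is thus negligible on the scale $x^{-\alpha}$ as $m\to\infty$. Finally, $a_1a_2$ vanishes on the axes. □

## 3. The EDM for a growing number of scores

**Assumption 2.** $k\ge n^{1/3}$ and $k/n\to0$.

Every intermediate sequence allowed by Assumption 3 of [8] eventually satisfies this condition. For $2\le J=J(n)\le n$, set

$$
\mathrm A_n^*(J)=\max_{j<j'\le J}\widehat{\mathrm A}_{jj'},\qquad
\mathrm D_n^*(J)=\max_{j<j'\le J}|\widehat{\mathrm D}_{jj'}|,\qquad
\chi=\frac{|c_1-c_2|}{c_1+c_2}.
$$

By Proposition 1, the two maxima are the largest estimation errors.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\theta$ be given by (1).*

*(i) $\mathrm A_n^*(J)\xrightarrow{P}0$ if and only if $J=o(n^\theta)$. If $J/n^\theta\to\infty$, then $\mathrm A_n^*(J)\xrightarrow{P}1/2$.*

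*(ii) If $J=o(n^\theta)$, then $\mathrm D_n^*(J)\xrightarrow{P}0$. If $\chi>0$, this condition is also necessary, and $J/n^\theta\to\infty$ implies $\Pr(\mathrm D_n^*(J)>x)\to1$ for every $x<\chi/2$.*

To describe the transition, put $\beta=\alpha/2$. For $\alpha\le8/3$, the sums $n^{-1/\beta}\sum_i(Z_{ij}^2-1)$ converge in distribution to independent mean zero $\beta$-stable variables $U_j^*$, with densities $g_j$. Let $q_{jl}$ be the density of $U_l^*-U_j^*$. The density $\bar q_m=(q_{1,1+m}+q_{2,2+m})/2$ is symmetric.

Let $S$ be either $\mathbb N$ or the set $\mathbb O$ of odd positive integers. Set $p_{\mathbb N}=1$, $p_{\mathbb O}=1/2$ and

$$
\Lambda_S(t)=\begin{cases}
\dfrac{p_S\,t^2}{4a},&2<\alpha<8/3,\\[2ex]
\displaystyle\int_0^t\sum_{m\in S}\bar q_m(am/x)\,dx,&\alpha=8/3,\\[2ex]
\displaystyle\frac{\beta(c_1+c_2)\,t^{2+\beta}}{2(2+\beta)a^{1+\beta}}\sum_{m\in S}m^{-1-\beta},&8/3<\alpha<6.
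\end{cases}\tag{2}
$$

In each case, $\Lambda_S$ is continuous and increases from $0$ to $\infty$. For $\alpha=8/3$, this holds because $\bar q_m$ is positive, continuous and $O(|x|^{-1-\beta})$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $J/n^\theta\to t\in(0,\infty)$. For $0<x<1/2$,*

$$
\Pr(\mathrm A_n^*(J)\le x)\to\exp\Big\{-\sqrt{8/\pi}\,\Lambda_{\mathbb N}(t)\sqrt{x^{-2}-4}\Big\}.
$$

*If $\chi>0$, the same holds for $\mathrm D_n^*(J)/\chi$, with $\Lambda_{\mathbb O}$ in place of $\Lambda_{\mathbb N}$.*

The limit does not involve $k$, so no choice of $k$ within Assumption 2 removes the effect. For $\alpha<8/3$, it does not involve the score distributions either. Up to the critical order, the sample eigenvalues identify the unreliable pairs.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $J=O(n^\theta)$ and $K_n\to\infty$. Omit the pairs $(j,j+1)$ with $\log(\hat\lambda_j/\hat\lambda_{j+1})\le K_n/\sqrt n$. The maximum of $\widehat{\mathrm A}_{jj'}$ over the remaining pairs $j<j'\le J$ tends to zero in probability.*

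The arguments of [8] rest on bounds for $\|\hat v_j-v_j\|$. The next theorem shows that such bounds cannot reach (1). Put $\theta_0=(\alpha-2)/(\alpha+2)$, and note that $\theta_0<\theta$ for $2<\alpha<6$.

**Theorem 3.** *Under Assumption 1,*

*(i) $\max_{m\le J}\inf_{j,\pm}\|\hat v_m\pm v_j\|\xrightarrow{P}0$ if and only if $J=o(n^\theta)$;*

*(ii) $\max_{m\le J}\min_{\pm}\|\hat v_m\pm v_m\|\xrightarrow{P}0$ if and only if $J=o(n^{\theta_0})$.*

For $\alpha=3$, for example, the two thresholds are $n^{2/7}$ and $n^{1/5}$. As $\alpha\searrow2$, $\theta_0$ tends to zero while $\theta$ stays at $1/4$.

The negative statements concern the estimators of [8], and they limit any uniform extension of that theory to a class containing our model. The positive statements are proved only under Assumption 1. We do not treat $\alpha\ge6$, $a<2$ or dependent scores.

## 4. Preliminary results

From now on, Assumptions 1 and 2 hold and, unless stated otherwise, $J\sim tn^\theta$. The positive constants $c,C,\delta$ may change between occurrences, and "whp" means with probability tending to one. Direct calculation gives

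$$
\frac14\le\theta<\min\Big\{\frac12,\ \frac\alpha6,\ \frac{\alpha-1}{\alpha+2}\Big\}.\tag{3}
$$

Put $\omega_l=\min(1,\lambda_l/\lambda_J)$. The sequence $\lambda_j$ is regularly varying with index $-a\le-2$. Assumption 1(i), Karamata's theorem and Potter's bounds give

$$
\log\frac{\lambda_j}{\lambda_{j+1}}\ge\frac cj,\qquad \sum_l\omega_l^s\le C_sJ\quad(s>1/2),\qquad\sum_{l>n}\omega_l\to0.\tag{4}
$$

Write $\mathbf Z_j=(Z_{1j},\dots,Z_{nj})$ and

$$
G_{jl}=\frac{\langle\mathbf Z_j,\mathbf Z_l\rangle}n,\quad d_j=\lambda_jG_{jj},\quad\Delta_{jl}=\log\frac{d_j}{d_l},\quad r_{jl}=\frac{G_{jl}}{\sqrt{G_{jj}G_{ll}}}\ \ (j\ne l),\quad r_{jj}=0.
$$

In the basis $v_j$, the operator $\widehat C$ has diagonal entries $d_j$ and off-diagonal entries $\sqrt{d_jd_l}\,r_{jl}$. The $d_j$ are independent, and almost surely distinct and summable. Call $j$ *tame* if $|\log G_{jj}|\le1/\log n$, and *wild* otherwise.

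Set $\beta_0=\beta$ if $\alpha<4$, and fix $\beta_0\in(1/(1-\theta),2)$ if $\alpha\ge4$. Put $\sigma=n^{1/\beta_0-1}$. Then $J\sigma\to\infty$ if $\alpha<8/3$, $J\sigma\to t$ if $\alpha=8/3$, and $J\sigma\le Cn^{-\delta}$ if $\alpha>8/3$.

The first lemma is of a known type, see [3,4]. We prove the version we need.

**Lemma 1.** *Let $U=G_{jj}-1$, and let $I$ be an interval of length $|I|\ge1/n$ at distance $x$ from zero.*

*(a) $\Pr(|U|>u)\le C(\sigma/u)^{\beta_0}$ for $u>0$.*

*(b) If $\alpha\le8/3$, then $\Pr(U\in I)\le C|I|\sigma^{-1}(1+x/\sigma)^{-1-\beta}$. If also $n|I|\to\infty$ and $|I|=o(\sigma)$, then $\Pr(U\in I)=|I|\sigma^{-1}\{g_j(u/\sigma)+o(1)\}$ for $u\in I$, uniformly in the position of $I$.*

*(c) If $x\ge n^\delta\sigma$, then $\Pr(U\in I)\le C|I|n^{1-\beta}x^{-1-\beta}$. If also $|I|=o(x)$, then*

$$\Pr(U\in I)=|I|n^{1-\beta}x^{-1-\beta}\{\beta c_j\mathbf 1_{I\subset(0,\infty)}+o(1)\}.$$

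**Proof.** The variables $W_i=Z_{ij}^2$ have a density asymptotic to $\beta c_jw^{-1-\beta}$. Put $\Sigma_m=\sum_{i\le m}(W_i-1)$. For $M\ge1$, $\eta=1/(4M)$ and $m\le n$,

$$
\Pr\big(|\Sigma_m|\ge z/2,\ \max_{i\le m}W_i\le\eta z\big)\le C_M(nz^{-\beta_0})^M.\tag{5}
$$

To see this, we may assume that $nz^{-\beta_0}$ is small. Replacing $W_i$ by $W_i\wedge\eta z$ changes the mean of the sum by at most $Cnz^{1-\beta_0}\le z/4$, and gives a variance $v\le Cnz^{2-\beta_0}$. Bennett's inequality bounds the probability of a deviation of size $z/4$ by $2\{4ev/(\eta z^2)\}^M$. This proves (5). Adding $n\Pr(W_1>\eta z)$ gives (a).

Now put $z=nx$. Conditioning on all summands but one gives, for large $z$,

$$
\Pr(U\in I,\ \max_iW_i>\eta z)\le Cn^2|I|z^{-1-\beta}=C|I|n^{1-\beta}x^{-1-\beta}.\tag{6}
$$

For (b), Stone's local limit theorem [16] for nonlattice laws in a stable domain of attraction states that $n^{1/\beta}\Pr(y<\Sigma_n\le y+1)-g_j(yn^{-1/\beta})\to0$ uniformly in $y$. Summing over unit intervals gives the asymptotic formula and the bound $C|I|/\sigma$. It remains to treat $x\ge\sigma$ on the event $\max_iW_i\le\eta z$. One half of the sum then has modulus at least $z/2$. Apply (5) with $M=2$ to that half and Stone's bound to the other. The result is $C(\sigma/x)^{2\beta}|I|/\sigma$. Together with (6) and $\sigma^\beta=n^{1-\beta}$, this proves (b).

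In (c), $nz^{-\beta_0}$ is bounded by a negative power of $z$, so (5) is $O(z^{-10})$ for large $M$. The upper bound follows from (6). Two summands exceeding $\eta z$ contribute $O(nz^{-\beta})$ times the right side of (6). The main term is therefore $n\Pr(W_n>\eta z,\ \Sigma_n\in nI)$. Condition on $\Sigma_{n-1}$, which is $o_P(z)$ by (a). The form of the density and bounded convergence give the formula. □

Let $\mathbf z_j$ be the vector of ordered absolute values of the entries of $\mathbf Z_j$, and let $\mathcal F$ be generated by all the $\mathbf z_j$. The $d_j$ are $\mathcal F$-measurable.

**Lemma 2.** *(a) $\mathrm E[r_{jl}^2\mid\mathcal F]=1/n$ for $j\ne l$. The $r_{jl}$ of disjoint pairs are independent given $\mathcal F$.*

*(b) Almost surely, the conditional law of $\sqrt n\,r_{jl}$ given $\mathcal F$ converges to the standard normal law, uniformly over distinct tame $j,l\le n$.*

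*(c) There is $\delta_0>0$ such that, with $h_3=n^{-\delta_0}/J$,*

$$\Upsilon:=\sum_{l\ne m}\omega_l\omega_mG_{lm}^2\mathbf 1_{|G_{lm}|>h_3}=o_P(h_3^2).$$

**Proof.** By symmetry, $\mathbf Z_j=\Pi_j\mathbf z_j$, where the $\Pi_j$ are independent uniform signed permutation matrices, independent of $\mathcal F$. For fixed vectors and $j\ne l$,

$$\mathrm E\langle\Pi_j\mathbf x,\Pi_l\mathbf y\rangle^2=|\mathbf x|^2|\mathbf y|^2/n.\tag{7}$$

This proves (a).

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution functions of the $\mathbf z_j$ converge almost surely, uniformly in $j\le n$. For tame $j$, the second moments converge too, so the convergence holds in the quadratic Wasserstein distance. If the $\tilde{\mathbf z}_j$ are independent copies of the $\mathbf z_j$, it follows that $|\mathbf z_j-\tilde{\mathbf z}_j|^2/n\to0$ in conditional probability. By (7), $\sqrt n\,r_{jl}$ differs negligibly from $n^{-1/2}\langle\Pi_j\tilde{\mathbf z}_j,\Pi_l\tilde{\mathbf z}_l\rangle$. The latter is a standardized i.i.d. sum independent of $\mathcal F$, which proves (b).

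For $l\ne m$, the product $Z_{il}Z_{im}$ has moments of every order $p\in(2,\alpha)$. The Fuk–Nagaev inequality [12] gives $\Pr(|G_{lm}|>x)\le Cn(nx)^{-p}+2e^{-cnx^2}$. For small $\delta_0$ and $x\ge h_3$, the first term dominates. Hence $\mathrm E\Upsilon\le Ch_3^2J^2n(nh_3)^{-p}$. By (3), $1+2\theta<p(1-\theta-\delta_0)$ for $p$ close to $\alpha$ and $\delta_0$ small. This proves (c). □

Put $b=(n/k)^{1/\alpha}$. Let $\|\mathbf x\|_{(k)}$ be the average of the $k$ largest of $|x_1|,\dots,|x_n|$. This is a norm. Set $\zeta_l=\|\mathbf Z_l\|_{(k)}$.

**Lemma 3.** *$\sum_l\omega_l\zeta_l^2=O_P(Jb^2)$ and $\sup_l\omega_l\zeta_l^2=O_P(b^2)$.*

**Proof.** We have $\zeta_l\le b+k^{-1}\sum_i|Z_{il}|\mathbf 1_{|Z_{il}|>b}$, and $n\mathrm E[|Z_{1l}|^p;|Z_{1l}|>b]\le Ckb^p$ for $0<p<\alpha$. The second term in the bound for $\zeta_l$ thus has mean at most $Cb$. By Rosenthal's inequality, its $p$th absolute central moment is at most $Cb^pk^{-p/2}$ for $2\le p<\alpha$. Hence $\mathrm E\zeta_l^2\le Cb^2$, which gives the first claim. For a large constant $K$,

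$$\sum_l\Pr(\omega_l\zeta_l^2>Kb^2)\le Ck^{-p/2}\sum_l\omega_l^{p/2}\le CJn^{-p/6}.$$

By (3), this tends to zero for $p$ close to $\alpha$. □

The next lemma evaluates the estimators on linear combinations that may depend on the data.

**Lemma 4.** *Fix $\varepsilon_n\to0$ and an even continuous function $\varphi$ on the unit circle. Let $\mathbf Y_i=\sum_{l\in B}Z_{il}\mathbf p_l+\mathbf e_i\in\mathbb R^2$, where $B\subset\{1,\dots,n\}$ has at most four elements, $\max_l|\mathbf p_l|=1$ and $\|(|\mathbf e_i|)_i\|_{(k)}\le\varepsilon_nb$. Almost surely, uniformly over these choices, the average of $\varphi(\mathbf Y_i/|\mathbf Y_i|)$ over the $k$ largest $|\mathbf Y_i|$ equals*

$$\frac{\sum_{l\in B}c_l|\mathbf p_l|^\alpha\varphi(\mathbf p_l/|\mathbf p_l|)}{\sum_{l\in B}c_l|\mathbf p_l|^\alpha}+o(1),$$

*where terms with $\mathbf p_l=0$ are omitted.*

**Proof.** Bernstein's inequality and the Borel–Cantelli lemma show that, almost surely, for all rational $x>0$ and uniformly in distinct $l,m\le n$,

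$$k^{-1}\#\{i:|Z_{il}|>xb\}-c_lx^{-\alpha}\to0,\qquad k^{-1}\#\{i:|Z_{il}|\wedge|Z_{im}|>xb\}\to0.$$

Take any sequence of choices. Passing to a subsequence, assume that the size of $B$ and the parities of its elements are fixed, and that the $\mathbf p_l$ converge.

For each $\varepsilon>0$, all but $o(k)$ indexes $i$ have $|\mathbf e_i|\le\varepsilon b$ and at most one $l\in B$ with $|Z_{il}|>\varepsilon b$. For these $i$, the vector $\mathbf Y_i$ is within $4\varepsilon b$ of a single term $Z_{il}\mathbf p_l$. Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain, for each $x>0$,

$$\frac1k\sum_i\varphi(\mathbf Y_i/|\mathbf Y_i|)\mathbf 1_{|\mathbf Y_i|>xb}=x^{-\alpha}\sum_{l\in B}c_l|\mathbf p_l|^\alpha\varphi(\mathbf p_l/|\mathbf p_l|)+o(1).$$

Choose $x^\alpha=\lim\sum_lc_l|\mathbf p_l|^\alpha$. The case $\varphi=1$ shows that $\{i:|\mathbf Y_i|>xb\}$ differs from the set of the $k$ largest in $o(k)$ elements. □

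## 5. Proofs of the results of Section 3

We first describe the spacings of the $d_j$. We then show that each sample FPC involves essentially one or two of the $v_j$. Finally, we count the pairs that are rotated.

Call $j$ *high* if $d_j\ge\lambda_J/4$. By Markov's inequality and (4), the expected number of high indexes is at most $CJ$. Set

$$L=\log^5n,\qquad h_0=\frac{c_0}J,\qquad h_1=\frac L{\sqrt n},\qquad h_2=\frac1{JL^2},\qquad\kappa=\frac{\sqrt n}J\le CJ,$$

where $c_0>0$ is such that $\log(\lambda_j/\lambda_{j+1})>3h_0$ for $j\le3J$. Note that $\kappa\asymp J$ if $\alpha\le8/3$, and $\kappa\asymp n^{1-\beta}J^{1+\beta}$ if $\alpha>8/3$.

If $\alpha\le8/3$, call every index *displaced*. If $\alpha>8/3$, call $j$ displaced when $|\log G_{jj}|>h_0$. For large $n$, a high index that is not displaced is at most $3J$. Any two such indexes therefore satisfy $|\Delta_{jl}|>h_0$.

Let $N(h)$ count the pairs of high indexes with $|\Delta_{jl}|\le h$. Let $N(h,h')$ count the triples $(j,l,m)$ of distinct high indexes with $|\Delta_{jl}|\le h$ and $|\Delta_{jm}|\le h'$.

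**Lemma 5.** *For $1/n\le h\le h_0$ and $1/n\le h'\le h_0-h$,*

$$\sup_y\sum_l\Pr(l\text{ is high and displaced},\ |\log d_l-y|\le h)\le C\kappa h,\tag{8}$$

$$\mathrm EN(h)\le C\sqrt n\,h,\qquad \mathrm E\sum_{j,l\text{ high}}\Delta_{jl}^{-2}\mathbf 1_{h<|\Delta_{jl}|\le h_0}\le\frac{C\sqrt n}h,\qquad\mathrm EN(h,h')\le C\sqrt n\,\kappa hh',\tag{9}$$

*where the condition on $h'$ is needed only for the last bound. Moreover,*

$$\Xi:=\mathrm E\sum_{j\text{ high and wild}}(1+G_{jj})^{1/2}\le CJ(\sigma\log n)^{\beta_0}.\tag{10}$$

*In particular, $\Xi\le Cn^{-\delta}J$, and $\Xi\to0$ if $\alpha>8/3$.*

**Proof.** In (8), we may assume $e^y\ge\lambda_J/5$. Put $s_l=y-\log\lambda_l$. The $l$th event requires $|\log G_{ll}-s_l|\le h$, which confines $G_{ll}$ to an interval of length at most $3he^{s_l}$. We enlarge it to length $1/n$ if necessary and apply Lemma 1.

If $|s_l|>1$, the probability is at most $Chn^{1-\beta}\min(1,e^{-\beta s_l})\le Chn^{1-\beta}\omega_l$. These terms sum to $O(\kappa h)$. If $|s_l|\le1$, the probability is at most

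$$Ch\sigma^{-1}(1+|s_l|/\sigma)^{-1-\beta}\quad(\alpha\le8/3),\qquad Chn^{1-\beta}(h_0+|s_l|)^{-1-\beta}\quad(\alpha>8/3).$$

Such $l$ are at most $CJ$, so by (4) the $s_l$ are $c/J$ apart. The two sums are $O(Jh)$ and $O(n^{1-\beta}J^{1+\beta}h)$, respectively. This proves (8).

A pair counted by $N(h)$ has a displaced member. Condition on the other member and use (8) to get $\mathrm EN(h)\le CJ\kappa h$. Summing over dyadic ranges gives the second bound in (9). A triple has at least two displaced members, and two applications of (8) give the bound $CJ\kappa^2hh'$.

A high wild index satisfies $|G_{jj}-1|\ge c/(\omega_j\log n)$. Integrating Lemma 1(a) bounds its contribution to $\Xi$ by $C(\sigma\log n)^{\beta_0}\omega_j^{\beta_0-1/2}$. Since $\beta_0>1$, (4) gives (10). □

Call a pair of high indexes *close* if $|\Delta_{jl}|\le h_1$. Define $\pi$ by $d_{\pi(1)}>d_{\pi(2)}>\cdots$.

**Lemma 6.** *The ratios $d_{\pi(J)}/\lambda_J$ and $d_{\pi(J+2)}/\lambda_J$ tend to one in probability. The following $\mathcal F$-measurable events hold whp.*

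*(a) All high indexes are at most $n$, $\min_{j\le n}G_{jj}\ge1/2$, and $\sum_l\min(1,d_l/\lambda_J)\le J\log n$.*

*(b) Every interval of length $h_0$ contains $\log d_j$ for at most $\log n$ high indexes $j$.*

*(c) There are at most $L^2$ close pairs. Each has tame members and satisfies $|\Delta_{jl}|\ge1/(L\sqrt n)$. Every other high index $m$ satisfies $|\Delta_{jm}|\wedge|\Delta_{lm}|>h_2$.*

**Proof.** By (10) and Lemma 1(a), only $o_P(J)$ wild indexes are high or at most $2J$. The first claim then follows from $\lambda_{\lfloor xJ\rfloor}/\lambda_J\to x^{-a}$.

The first and third parts of (a) follow from (4) and Markov's inequality. The second follows from Hoeffding's inequality for the variables $Z_{ij}^2\wedge K$, with $K$ large.

If (b) fails, some high index has $m=\lfloor\log n\rfloor-1$ other high displaced indexes within logarithmic distance $h_0$. By independence and (8), this has probability at most $CJ(C\kappa h_0)^m/m!\to0$.

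For (c), (9) gives $\mathrm EN(h_1)\le CL$ and $\mathrm EN(1/(L\sqrt n))+\mathrm EN(h_1,h_2)\le C/L$. If $\alpha>8/3$, whp no high index is wild. If $\alpha\le8/3$, (8) bounds the expected number of close pairs with a wild member by $C\Xi\kappa h_1=CL\Xi/J\to0$. □

We work on these events from now on. The close pairs are disjoint. They and the remaining singletons partition the indexes into *blocks*, and $B(j)$ denotes the block of $j$.

For $j$ with $d_j\ge\lambda_J/2$, put $B=B(j)$ and $\tau_l=d_l/|d_j-d_l|$ for $l\ne j$. Define

$$T_j=J+\sum_{l\notin B}\tau_l,\qquad T_j^+=J+\sum_{l\ne j}\tau_l,$$

$$V_j=\sum_{l\notin B}\sum_{m\in B}\tau_lr_{lm}^2,\qquad F_j=\sum_{l,m\notin B}\tau_l\tau_mr_{lm}^2,\qquad Q_j=F_j+(1+G_{jj})T_j^+V_j.$$

Let $\rho_j$ be the minimum of $h_0$ and the values $|\Delta_{jl}|$ over high $l\notin B$. We have $\tau_l\le1+1/|\Delta_{jl}|$ for high $l$, and $\tau_l\le4d_l/\lambda_J$ for the other $l$. Grouping the high indexes into intervals of length $h_0$ and using Lemma 6(a,b), we obtain

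$$T_j\le C\log^2n/\rho_j.\tag{11}$$

By Lemma 6(a), every $l\le J$ is high, and $1/G_{ll}\le4\omega_l$ for high $l$. Hence

$$x_l:=\frac{\tau_l}{G_{ll}}=\frac{\lambda_l}{|d_j-d_l|}\le\begin{cases}4\omega_l\tau_l,&l\text{ high},\\4\omega_l,&\text{otherwise}.\end{cases}\tag{12}$$

For high $l\ne m$, we also get $r_{lm}^2\le16(h_3^2+\Upsilon)$. By Lemma 2(c), whp

$$\max_{l,m\text{ high}}|r_{lm}|\le5h_3.\tag{13}$$

**Proposition 2.** *$\max\{Q_j:d_j\ge\lambda_J/2\}\xrightarrow{P}0$.*

**Proof.** By Lemma 2(a), $\bar Q_j:=\mathrm E[Q_j\mid\mathcal F]\le3(1+G_{jj})T_jT_j^+/n$. We split the indexes into four classes. For the first three, we show that $\sum\bar Q_j$ or $\sum\bar Q_j^{1/2}$ is $o_P(1)$. This suffices by the conditional Markov and Jensen inequalities.

*Members of close pairs.* By (11) and Lemma 6(c), $T_j\le CJL^3$ and $T_j^+\le CL\sqrt n$. Thus $\sum\bar Q_j\le CL^6J/\sqrt n\to0$.

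*Tame singletons with $\rho_j<h_0$.* Here $T_j^+=T_j$ and $\rho_j>h_1$. By (11) and (9), the mean of $\sum\bar Q_j$ is at most $C\log^4n/(\sqrt n\,h_1)=C/\log n$.

*Wild indexes.* These are singletons, and we need only consider $\alpha\le8/3$. We have

$$\rho_j^{-1}\le h_0^{-1}+\sum_{l\text{ high}}|\Delta_{jl}|^{-1}\mathbf 1_{h_1<|\Delta_{jl}|\le h_0}.$$

By (8), the conditional mean of the right side given $G_{jj}$ is at most $CJ\log n$. The mean of $\sum\bar Q_j^{1/2}$ is therefore at most $C\Xi J\log^3n/\sqrt n$. This tends to zero because $\Xi\le Cn^{-\delta}J$ and $J^2\le C\sqrt n$.

*Tame singletons with $\rho_j=h_0$.* Extend (12) by $x_j=T_j$. Since $\omega_j\ge1/4$, we have $x_l\le CT_j\omega_l$ for all $l$, and $\sum_lx_l\le CT_j$. Therefore

$$Q_j\le C\sum_{l\ne m}x_lx_mG_{lm}^2\le CT_j^2(h_3^2+\Upsilon).$$

By (11) and Lemma 2(c), this is $O_P(n^{-2\delta_0}\log^4n)$, uniformly in $j$. □

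Set

$$\psi_{jl}=\frac{|r_{jl}|}{(\Delta_{jl}^2+4r_{jl}^2)^{1/2}}.$$

**Proposition 3.** *For $m\le J$, put $B=B(\pi(m))$ and $w_l=\langle\hat v_m,v_l\rangle$. The following hold uniformly in $m\le J$.*

*(a) $\sum_{l\notin B}w_l^2=o_P(1)$.*

*(b) If $B=\{j,l\}$, then $|w_jw_l|=\psi_{jl}+o_P(1)$, and whp $|\hat\lambda_m/d_j-1|\le C(|r_{jl}|+|\Delta_{jl}|)$.*

*(c) $\big\|\sum_{l\notin B}\sqrt{\lambda_l}\,w_l\mathbf Z_l\big\|_{(k)}=o_P\big(b\sqrt{\lambda_{\pi(m)}}\big)$.*

**Proof.** We may assume (13), $d_{\pi(J+2)}\ge\lambda_J/2$, and $\max_jQ_j\le\varepsilon_n$ for a deterministic $\varepsilon_n\to0$.

For $s\in[0,1]$, let $\widehat C_s$ be obtained by multiplying the off-diagonal entries of $\widehat C$ by $s$. It is nonnegative and trace class. Let $w$ be any unit eigenvector of $\widehat C_s$ with eigenvalue $\mu\ge d_{\pi(J+2)}$. Let $d_j$ be a diagonal entry nearest to $\mu$, and put $B=B(j)$. Then $d_j\ge\lambda_J/2$, and $|\mu-d_l|\ge|d_j-d_l|/2$ for all $l$. With $y_l=\sqrt{d_l}\,w_l$, the eigenvalue equation reads

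$$(\mu/d_l-1)y_l=s\sum_{l'}r_{ll'}y_{l'}.\tag{14}$$

Put $y_B=(y_l)_{l\in B}$ and

$$\nu^2=\sum_{l\notin B}y_l^2/\tau_l=\sum_{l\notin B}|d_j-d_l|w_l^2<\infty.$$

By (14), $|y_l|\le2\tau_l|\sum_{l'}r_{ll'}y_{l'}|$ for $l\notin B$. The Cauchy–Schwarz inequality gives $\nu\le2F_j^{1/2}\nu+2V_j^{1/2}|y_B|$. Thus, for large $n$,

$$\nu^2\le16V_j|y_B|^2\le32V_jd_j.\tag{15}$$

For $l\notin B$,

$$|d_j-d_l|\ge d_j/(1+\tau_l)\ge d_j/T_j.\tag{16}$$

It follows that $\sum_{l\notin B}w_l^2\le32T_jV_j=o(1)$. For $l\in B$, (14) becomes

$$(\mu/d_l-1)y_l=s\sum_{l'\in B}r_{ll'}y_{l'}+e_l,\qquad|e_l|\le V_j^{1/2}\nu=o(|y_B|/T_j^+).\tag{17}$$

If $B$ is a singleton, (17) gives $|\mu/d_j-1|=o(1/T_j)$. If $B=\{j,l\}$, then $1/T_j^+\le1/\tau_l\le2|\Delta_{jl}|$. Applying (17) to the larger coordinate of $y_B$ gives

$$|\mu/d_j-1|\le C(|r_{jl}|+|\Delta_{jl}|)\le C(h_3+h_1)=o(1/T_j),$$

because $T_j\le CJL^3$. In either case, (16) shows that $\mu$ is not the midpoint of $d_j$ and an entry outside $B$.

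We can now identify the block. For $m\le J$, the entries of $B(\pi(m))$ are consecutive in the ordered diagonal. The midpoints separating them from the adjacent entries are at least $d_{\pi(J+2)}$, so they are not eigenvalues of any $\widehat C_s$. The $m$th eigenvalue of $\widehat C_s$ is continuous in $s$ and equals $d_{\pi(m)}$ at $s=0$. It cannot cross these midpoints. Hence the entry nearest to $\hat\lambda_m$ belongs to $B(\pi(m))$. This proves (a) and the second claim in (b).

Next, let $s=1$ and $B=\{j,l\}$, and write $y_B=|y_B|(\cos\phi,\sin\phi)$. Multiply each equation in (17) by the other coordinate and subtract. Since $\mu/d_l-\mu/d_j=\Delta_{jl}(1+o(1))$, we obtain

$$\Delta_{jl}\sin2\phi-2r_{jl}\cos2\phi=o(|\Delta_{jl}|).$$

Thus $|\sin2\phi|=2\psi_{jl}+o(1)$. Together with (a) and $d_j/d_l\to1$, this proves (b).

Finally, $\lambda_lw_l^2=x_ly_l^2/\tau_l$. By the triangle and Cauchy–Schwarz inequalities and (12), the square of the norm in (c) is at most

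$$\nu^2\sum_{l\notin B}x_l\zeta_l^2\le4\nu^2\Big(T_j\sup_l\omega_l\zeta_l^2+\sum_l\omega_l\zeta_l^2\Big).$$

By (15) and Lemma 3, this is at most $O_P(1)\lambda_jG_{jj}T_jV_jb^2\le O_P(1)\lambda_jQ_jb^2$. Members of a close pair are tame, so $\lambda_j\sim\lambda_{\pi(m)}$. This proves (c). □

Let $\Psi_S(J)$ be the maximum of $\psi_{jl}$ over tame $j<l\le J$ with $l-j\in S$ and $|\Delta_{jl}|\le h_1$. An empty maximum is zero.

**Proposition 4.** *For $0<x<1/2$,*

$$\Pr(\Psi_S(J)\le x)\to\exp\Big\{-\sqrt{8/\pi}\,\Lambda_S(t)\sqrt{x^{-2}-4}\Big\}.$$

**Proof.** Fix $s>0$ and put $h=s/\sqrt n$. For $j<l\le J$, let $P_{jl}$ be the probability that both indexes are tame and $|\Delta_{jl}|\le h$. We first show that

$$\sum_{j<l\le J,\ l-j\in S}P_{jl}\to2s\Lambda_S(t).\tag{18}$$

Put $\gamma=\log(\lambda_j/\lambda_l)$. The event requires $|\log G_{ll}-\log G_{jj}-\gamma|\le h$. It is empty unless $\gamma\le3/\log n$, and in that range $\gamma\sim a(l-j)/j$ as $j\to\infty$. Given one of the two variables $G_{jj},G_{ll}$, the other must lie in an interval of length $2h(1+o(1))$.

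One of the two logarithms has modulus at least $(\gamma-h)/2$. Conditioning on the other and using Lemma 1, we get

$$P_{jl}\le\begin{cases}Ch\sigma^{-1}(1+\gamma/\sigma)^{-1-\beta},&\alpha\le8/3,\\ Chn^{1-\beta}\gamma^{-1-\beta},&\alpha>8/3.\end{cases}\tag{19}$$

By (4) and (19), the pairs containing any given index contribute at most $C\kappa h=Cs/J$ to (18). Up to an error $O(\varepsilon)$, we may thus restrict the sum to $\varepsilon J\le j\le(1-\varepsilon)J$.

Suppose $\alpha\le8/3$. By (19), the terms with $\gamma>K\sigma$ contribute $O(K^{-\beta})$. For $\gamma\le K\sigma$, conditioning on $G_{jj}$ and using Lemma 1(b) gives, uniformly,

$$P_{jl}=\frac{2h}\sigma\{\mathrm Eg_l(U_j^*+\gamma/\sigma)+o(1)\}=\frac{2h}\sigma\{q_{jl}(\gamma/\sigma)+o(1)\}.$$

After averaging over the parity of $j$, the sum in (18) has the same limit as

$$\frac{2h}\sigma\sum_{j\le J}\sum_{m\in S}\bar q_m\Big(\frac{am}{j\sigma}\Big).$$

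If $\alpha<8/3$, then $J\sigma\to\infty$. Since $\bar q_m$ is symmetric, the inner sum is asymptotic to $p_Sj\sigma/(2a)$ for $j\ge\varepsilon J$, and (18) follows. If $\alpha=8/3$, then $h=s\sigma^2$, and the expression is $2s$ times a Riemann sum for the integral in (2).

Suppose $\alpha>8/3$, and fix $m=l-j$. On the part of the event where $\log G_{ll}<\gamma/2$, we have $\log G_{jj}\le-\gamma/3$. By Lemma 1(c), this part has probability $o(hn^{1-\beta}\gamma^{-1-\beta})$. On the other part, condition on $\log G_{jj}$, which is $o_P(\gamma)$. Lemma 1(c) and bounded convergence give

$$P_{jl}\sim2h\beta c_ln^{1-\beta}(am/j)^{-1-\beta}.$$

Sum over $j$ and $m$, using (19) for domination and $n^{1/2-\beta}J^{2+\beta}\to t^{2+\beta}$. This completes the proof of (18).

Now consider the point process of the values $\sqrt n|\Delta_{jl}|$ over tame pairs $j<l\le J$ with $l-j\in S$. We use Theorem 1 of Arratia et al. [1]. If each indicator in a sum is independent of those outside its neighborhood, the sum is within total variation distance $2(b_1+b_2)$ of a Poisson variable with the same mean. Here $b_1$ sums the products of the probabilities of neighbors, and $b_2$ sums the joint probabilities of distinct neighbors.

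Take two pairs to be neighbors if they share an index. For counts in subsets of $[0,s]$, (18) and (19) give $b_1=O(1/J)$, and (9) gives $b_2\le\mathrm EN(h,h)=O(1/J)$. The means and void probabilities of finite unions of bounded intervals therefore converge to those of a Poisson process on $[0,\infty)$ with rate $2\Lambda_S(t)$. By Kallenberg's criterion [13, Proposition 3.22], the point process converges to this Poisson process.

Put $u=\sqrt{x^{-2}-4}$. Then $\psi_{jl}>x$ if and only if $|\Delta_{jl}|<u|r_{jl}|$. The pairs with $\sqrt n|\Delta_{jl}|\le K$ are whp disjoint. By Lemma 2(a,b), the probability that none of them has $\psi_{jl}>x$ tends to

$$\exp\Big\{-2\Lambda_S(t)\int_0^K\Pr(u|\mathcal N|>s)\,ds\Big\},$$

where $\mathcal N$ is standard normal. For the other pairs, $\psi_{jl}^2\le r_{jl}^2/\Delta_{jl}^2$, so Lemma 2(a) and (9) give

$$\mathrm E\sum_{j,l\text{ high}}\psi_{jl}^2\mathbf 1_{K<\sqrt n|\Delta_{jl}|\le L}\le C/K.\tag{20}$$

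Let $K\to\infty$ and use $\mathrm E|\mathcal N|=\sqrt{2/\pi}$. □

**Proof of Theorem 2.** Let $m<m'\le J$, and let $w,w'$ be the coordinates of $\hat v_m,\hat v_{m'}$. We have $\hat\xi_{im}=\sum_l\sqrt{\lambda_l}\,w_lZ_{il}$, and likewise for $m'$. In each score, keep the terms from its own block and treat the rest as an error. By Proposition 3(a,c), the vectors $(\hat\xi_{im},\hat\xi_{im'})$ satisfy the conditions of Lemma 4 after division by a common constant. This holds whp for all pairs at once. We take $\varphi(\mathbf a)=|a_1a_2|$ and $\varphi(\mathbf a)=a_1a_2$.

If the two blocks differ, every $\mathbf p_l$ lies on a coordinate axis, so $\widehat{\mathrm A}_{mm'}=o_P(1)$ uniformly.

Suppose both blocks equal $\{j,l\}$. Then $\lambda_j\sim\lambda_l$. Since $\hat v_m\perp\hat v_{m'}$, Proposition 3(a) shows that the matrix with rows $(w_j,w_j')$ and $(w_l,w_l')$ is within $o_P(1)$ of an orthogonal matrix. Thus $|\mathbf p_j|\sim|\mathbf p_l|$ and $w_jw_j'=-w_lw_l'+o_P(1)$. By Proposition 3(b), both products have modulus $\psi_{jl}+o_P(1)$. Lemma 4 gives, uniformly,

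$$\widehat{\mathrm A}_{mm'}=\psi_{jl}+o_P(1),\qquad|\widehat{\mathrm D}_{mm'}|=\chi\mathbf 1_{l-j\text{ odd}}\,\psi_{jl}+o_P(1).\tag{21}$$

Fix a small $\varepsilon>0$ and put $J_\pm=\lfloor(1\pm\varepsilon)J\rfloor$. By Lemma 6, whp every tame $j\le J_-$ is among $\pi(1),\dots,\pi(J)$, and every tame index among $\pi(1),\dots,\pi(J+1)$ is at most $J_+$. Hence

$$\Psi_{\mathbb N}(J_-)-o_P(1)\le\mathrm A_n^*(J)\le\Psi_{\mathbb N}(J_+)+o_P(1).$$

The same bounds hold for $\mathrm D_n^*(J)$, with $\chi\Psi_{\mathbb O}$ in place of $\Psi_{\mathbb N}$. Apply Proposition 4 with $(1\pm\varepsilon)t$ in place of $t$, and let $\varepsilon\to0$. □

**Proof of Theorem 1.** Both maxima are nondecreasing in $J$, and $\mathrm D_n^*\le\mathrm A_n^*\le1/2$. Compare $J$ with $\lfloor tn^\theta\rfloor$ and use Theorem 2. Letting $t\to0$ gives sufficiency, and letting $t\to\infty$ gives the claims for $J/n^\theta\to\infty$. If $J\ne o(n^\theta)$, then $J\ge tn^\theta$ along a subsequence for some $t>0$. Necessity follows because $\Lambda_S(t)>0$. □

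**Proof of Corollary 1.** We may assume $J\sim tn^\theta$. By the proof of Theorem 2, only pairs of sample scores with a common block matter, and such pairs are adjacent. By (20) and (21), the blocks with $\sqrt n|\Delta_{jl}|>K$ are negligible as $K\to\infty$. For fixed $K$, the sum of $nr_{jl}^2$ over the other blocks has mean at most $CK$, by Lemma 2(a) and (9). By Proposition 3(b), the logarithmic gaps of their sample eigenvalues are uniformly $O_P(n^{-1/2})$. These pairs are therefore omitted whp. □

**Proof of Theorem 3.** (i) Let $J\sim tn^\theta$. By Proposition 3(a,b), the quantity $1-\max_j\langle\hat v_m,v_j\rangle^2$ is $o_P(1)$ if the block of $\pi(m)$ is a singleton. If the block is $\{j,l\}$, it lies between $\psi_{jl}^2$ and $2\psi_{jl}^2$, up to $o_P(1)$. Its maximum over $m\le J$ thus lies between $\Psi_{\mathbb N}(J_-)^2$ and $2\Psi_{\mathbb N}(J_+)^2$, up to $o_P(1)$. The claim follows from Proposition 4, as in the proof of Theorem 1.

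(ii) Write $J_0$ for the number of components in the statement, and define the blocks with $J=\lfloor n^\theta\rfloor$. Summing Lemma 1(c) over intervals gives, for $x\ge n^\delta\sigma$,

$$cn^{1-\beta}x^{-\beta}\le\Pr(G_{jj}-1>x)\le\Pr(|G_{jj}-1|>x)\le Cn^{1-\beta}x^{-\beta}.\tag{22}$$

Since $\theta_0=(\beta-1)/(\beta+1)<1-1/\beta_0$, this applies whenever $x\ge cn^{-\theta_0}$.

Suppose $J_0=o(n^{\theta_0})$. We may assume $J_0\to\infty$. Fix a small $\varepsilon>0$. By (22), outside an event of probability $O(n^{1-\beta}J_0^{1+\beta})=o(1)$, we have $|G_{jj}-1|\le\varepsilon/J_0$ for $j\le2J_0$ and $d_j\le\lambda_{J_0}/2$ for $j>2J_0$. By (4) and $h_1=o(1/J_0)$, it follows that $\pi(m)=m$ and $B(m)=\{m\}$ for all $m\le J_0$. Proposition 3(a) gives consistency.

For necessity, it suffices by monotonicity to consider $J_0\sim tn^{\theta_0}$. If $\min_\pm\|\hat v_m\pm v_m\|\le1/2$ for all $m\le J_0$, then Proposition 3(a) forces $m\in B(\pi(m))$ for all these $m$, apart from an event of vanishing probability. This implies $\Delta_{m+1,m}\le2h_1$ for all $m<J_0$. However, the events $\{\Delta_{2m,2m-1}>2h_1\}$, $J_0/4\le m\le J_0/2$, are independent. For large $K$, the $m$th one occurs if $G_{2m,2m}>1+K/J_0$ and $G_{2m-1,2m-1}\le1+1/J_0$. By (22), it has probability at least $cn^{1-\beta}J_0^\beta$, which is of order $1/J_0$. The probability that at least one of these events occurs is therefore bounded away from zero. □

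## References

[1] R. Arratia, L. Goldstein, L. Gordon, Two moments suffice for Poisson approximations: the Chen–Stein method, Ann. Probab. 17 (1989) 9–25.

[2] F. Bunea, L. Xiao, On the sample covariance matrix estimator of reduced effective rank population matrices, with applications to fPCA, Bernoulli 21 (2015) 1200–1230.

[3] F. Caravenna, R. Doney, Local large deviations and the strong renewal theorem, Electron. J. Probab. 24 (2019), paper 72.

[4] D. Denisov, A.B. Dieker, V. Shneer, Large deviations for random walks under subexponentiality: the big-jump domain, Ann. Probab. 36 (2008) 1946–1991.

[5] J. Heiny, T. Mikosch, Eigenvalues and eigenvectors of heavy-tailed sample covariance matrices with general growth rates: the iid case, Stochastic Process. Appl. 127 (2017) 2179–2207.

[6] M. Jirak, M. Wahl, Relative perturbation bounds with applications to empirical covariance operators, Adv. Math. 412 (2023) 108808.

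[7] M. Kim, P. Kokoszka, Hill estimator of projections of functional data on principal components, Statistics 53 (2019) 699–720.

[8] M. Kim, P. Kokoszka, Extremal dependence measure for functional data, J. Multivariate Anal. 189 (2022) 104887.

[9] P. Kokoszka, S. Stoev, Q. Xiong, Principal components analysis of regularly varying functions, Bernoulli 25 (2019) 3864–3882.

[10] M. Larsson, S.I. Resnick, Extremal dependence measure and extremogram: the regularly varying case, Extremes 15 (2012) 231–256.

[11] N. Minami, Local fluctuation of the spectrum of a multidimensional Anderson tight binding model, Comm. Math. Phys. 177 (1996) 709–725.

[12] S.V. Nagaev, Large deviations of sums of independent random variables, Ann. Probab. 7 (1979) 745–789.

[13] S.I. Resnick, Extreme Values, Regular Variation, and Point Processes, Springer, New York, 1987.

[14] S.I. Resnick, The extremal dependence measure and asymptotic independence, Stoch. Models 20 (2004) 205–227.

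[15] N. Rosenzweig, C.E. Porter, "Repulsion of energy levels" in complex atomic spectra, Phys. Rev. 120 (1960) 1698–1714.

[16] C. Stone, A local limit theorem for nonlattice multi-dimensional distribution functions, Ann. Math. Statist. 36 (1965) 546–551.

[17] D. Taylor, J.G. Restrepo, F.G. Meyer, Ensemble-based estimates of eigenvector error for empirical covariance matrices, arXiv:1612.08804.

[18] J. Virta, N. Lietzén, L. Viitasaari, P. Ilmonen, Latent model extreme value index estimation, arXiv:2003.10330.

[19] F. Wegner, Bounds on the density of states in disordered systems, Z. Phys. B 44 (1981) 9–15.

[20] Spectral reduction of sample covariance matrices and applications to principal component analysis, preprint, arXiv:2612.16989, 2026.
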